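# SHARP VARIANCE AND DEADLINE BOUNDS FOR PARALLEL SIMULATION-BASED PREDICTION FROM SAMPLED MARKOV TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicting a partially observed stationary Markov chain by simulation can take both much work and much time. Tang, Glynn, and Zheng (2025) proved a central limit theorem for a parallel regenerative predictor. We improve it in both respects, for irreducible positive recurrent chains on a countable space and real-valued performance functions. Under their second-moment hypothesis, a new parallel estimator has asymptotic variance per simulated transition arbitrarily close to an explicit constant $\Gamma^2$. With $2+\delta$ moments it attains $\Gamma^2$. No procedure that uses the chain only by sampling transitions does better, in a local almost-everywhere sense. In their queueing example, the gain in asymptotic variance grows exponentially with the observed congestion level. For bounded performance functions and return times with a finite moment of order $\alpha>2$, the variance $\Gamma^2$ is reached with $n$ transitions in order $n^{1/(2\alpha-2)}$ parallel rounds. This order is optimal in the worst case.

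## 1 INTRODUCTION

A simulation model of a service or production system usually has a richer state than the one an operator can see. A forecast must then average over the hidden states that agree with the observation. Lim and Glynn (2023) formulated this problem for a Markov chain $(X_i:i\ge0)$ with transition matrix $P$ and stationary law $\pi$. Given an observation function $f$, a performance function $g$, an observed value $y$ and a horizon $t\ge1$, the quantity to be computed is

$$k=\mathbb E_\pi[g(X_t)\mid f(X_0)=y].$$

Their estimator follows one long path and launches $m-1$ extra sub-paths of length $t$ whenever $y$ is observed.

Tang, Glynn, and Zheng (2025), hereafter TGZ, made this estimator parallel in the case $g=f$. They simulate $M$ independent cycles from a state $z$, with return time $\tau$. In each cycle they record

$$F^{(m)}=\frac1m\sum_{i<\tau}I(f(X_i)=y)\Big[g(X_{i+t})+\sum_{j=1}^{m-1}g(X_{ij})\Big],\qquad N=\sum_{i<\tau}I(f(X_i)=y), \tag{1}$$

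where $X_{ij}$ is the endpoint of the $j$th sub-path from $X_i$. Their Theorem 2 shows that the ratio of the totals is asymptotically normal if $F^{(m)}$ and $N$ have finite second moments. Two limitations remain.

1. The effort spent at a state is determined by how often the paths visit it, whatever its effect on the answer. The parameter $m$ gives little control over this.
2. The computation must wait for the longest cycle.

TGZ list the dependence on $m$ and simulation under a time limit as open directions. We address both, optimizing over all ways of placing simulated transitions.

The closest earlier variance result is that of Webber, Aristoff, and Simpson (2020), for ordinary stationary means of geometrically ergodic chains. They prove a lower bound within the class of weighted ensemble methods. They approach it with a scheme built from the solution of Poisson's equation, which is usually unknown. Our constant $\Gamma^2$ is the analogue of theirs for prediction. We need neither geometric ergodicity nor knowledge of that solution, and our lower bound covers arbitrary adaptive sampling. Their results, unlike ours, allow general state spaces.

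Calvin, Glynn, and Nakayama (2006) prove central limit theorems for stratified semi-regenerative estimators. Étoré and Jourdain (2010) learn Neyman's optimal allocation over finitely many strata. Glynn, Johari, and Rasouli (2020) and Armstrong (2022) study efficiency in adaptive experiments. For infinite chains, Bouzebda and Trevezas (2026) and Fan and Glynn (2026) obtain efficient estimators from one trajectory and from independent samples of the driving noise, respectively. In these last two settings the analyst does not choose where to sample.

Sections 3.1 and 3.2 describe the new estimator and its parallel implementation. It sums numerically over the common cycles and simulates only the rest. Reijsbergen et al. (2018) use such a separation when $P$ is known. Here the path probabilities are themselves estimated, from single transitions.

Section 3.3 contains the main results. With $n$ transitions and the hypothesis of TGZ, the asymptotic variance is $\Gamma^2/(1-\varepsilon)$ for any chosen $\varepsilon\in(0,1)$. With $2+\delta$ moments it is $\Gamma^2$ (Theorem 1). The corresponding variance of the TGZ estimator is at least $\Gamma^2$ for every $m$ (Proposition 3). The same bound applies to every sampling procedure, in a local almost-everywhere sense (Theorem 2).

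Theorem 3 gives the shortest worst-case deadline for bounded $g$. Its order is $n^{1/(2\alpha-2)}$ if $\mathbb E\tau^\alpha<\infty$ with $\alpha\ge2$. If $\mathbb Ee^{\kappa\tau}<\infty$, it is $(\log n)/(2\kappa)$ to first order. Completion times of parallel replications were studied by Glynn and Heidelberger (1991) and Wang, Blanchet, and Glynn (2024), and truncated return paths by Lee, Ozdaglar, and Shah (2013). We show that truncation is compatible with the optimal variance, and that no restarting or splitting scheme is faster in the worst case.

Section 4 compares the two estimators on the queueing example of TGZ.

## 2 THE MODEL, NOTATION, AND ASSUMPTIONS

Throughout, $P$ is irreducible and positive recurrent on a finite or countable set $S$. The function $g:S\to\mathbb R$ is arbitrary, and $A=f^{-1}(y)$ is nonempty. Fix $z\in S$ and put $\tau=\inf\{i\ge1:X_i=z\}$. An expectation without a subscript refers to $X_0=z$.

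A *cycle* is a path $\omega=(X_0=z,\dots,X_L)$ with $L=\tau+t-1$. Let $B_{xa}$ count its transitions from $x$ to $a$, and put $B_x=\sum_aB_{xa}$ and $B_K=\sum_{x\in K}B_x$. Define

$$F=F^{(1)},\qquad Z=F-kN,\qquad R=|F|+N.$$

The mean number of visits to $x$ before $\tau$ is $\nu(x)=\pi(x)\mathbb E\tau$. Hence $\mathbb EN=\nu(A)$ and $\mathbb EZ=0$. Since $P^j(z,\cdot)\le\nu P^j=\nu$, the means $b(x)=\mathbb EB_x$ satisfy $\nu\le b\le t\nu$. They sum to $\mathbb EL<\infty$.

**Assumption 1** We have $\mathbb E_\pi[|g(X_t)|\mid X_0\in A]<\infty$ and $\mathbb ER^2<\infty$.

The first condition says only that $k$ is defined, and it is always in force. The second is the hypothesis of TGZ's Theorem 2 for $m=1$. By Proposition 3, their hypothesis for any other $m$ implies it.

A *procedure* knows $S,f,g,y,t,z$ and uses $P$ only through *calls*. A call at $x$ returns an independent draw from $P(x,\cdot)$. In each *round* the procedure makes finitely many calls, at arbitrary states chosen from earlier answers and private randomness. Given a budget $n$, it makes at most $n$ calls, whatever the answers, and returns $\hat k_n$. It has *deadline* $D_n$ if it always stops within $D_n$ rounds.

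This is the type of access that the estimators of Lim and Glynn and of TGZ use. Our lower bounds do not cover methods that evaluate the entries of $P$ or control the simulator's random numbers.

We now define $\Gamma$. For $0\le j\le t$, let $\pi_j$ be the law of $X_j$ when $X_0\sim\pi(\cdot\mid A)$. Put $u_j(x)=\mathbb E_xg(X_{t-j})-k$ if $\pi_j(x)>0$, and $u_j(x)=0$ otherwise. Let

$$Z_0=\sum_{i<\tau}u_0(X_i),\qquad h(x)=\mathbb E_xZ_0.$$

Because $\sum_x\nu(x)|u_0(x)|<\infty$ and $P$ is irreducible, $h$ and $P|h|$ are finite. Also $h(z)=0$ and $h=u_0+Ph$. Set

$$\psi(x,a)=\frac{\pi(x)}{\pi(A)}h(a)+\sum_{j=0}^{t-1}\pi_j(x)u_{j+1}(a),\qquad s(x)^2=\operatorname{Var}_x\psi(x,X_1),\qquad \Gamma=\sum_{x\in S}s(x). \tag{2}$$

The number $s(x)$ measures the sensitivity of $k$ to row $x$ of $P$.

All limits are as $n\to\infty$. We write $\Rightarrow$ for weak convergence, and "w.h.p." for "with probability tending to one". Other limits of random quantities are in probability.

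## 3 THE EFFICIENT PARALLEL ESTIMATOR AND ITS IMPLEMENTATION

### 3.1 The Estimator

The probability of a cycle is a product of entries of $P$. The contribution of finitely many cycles to $\mathbb EF$ and $\mathbb EN$ is therefore a polynomial in $P$. We estimate this polynomial from single transitions, which can be placed wherever they are most useful.

Choose positive integers $\ell,M_0$ and cutoffs $T_0,T\in\{1,2,\dots,\infty\}$, all depending on $n$, such that

$$\ell\to\infty,\qquad \ell^{18}=o(M_0),\qquad M_0=O(\sqrt n), \tag{3}$$

$$M_0\,\mathbb P(L>T_0)\to0,\qquad \sqrt n\,\mathbb E[R;L>T]\to0. \tag{4}$$

For example, $\ell=\lceil\log n\rceil$, $M_0=\lceil\sqrt n\rceil$ and $T_0=T=\infty$ work for every chain.

**Pilot stage.** Simulate $M_0$ cycles, and denote averages over them by bars. Put

$$\hat P(x,a)=\bar B_{xa}/\bar B_x,\qquad \mathcal E=\{(x,a):\bar B_{xa}\ge1/\ell\}.$$

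Let $\hat K$ be the set of initial states of the edges in $\mathcal E$. Let $\mathcal C$ be the set of all cycles that have at most $\ell$ transitions and use only edges in $\mathcal E$. For a function $H$ of the cycle and a matrix $Q$, define

$$G_H(Q)=\sum_{\omega=(x_0,\dots,x_L)\in\mathcal C}H(\omega)\prod_{r<L}Q(x_r,x_{r+1}).$$

Put $\hat Z=F-(\bar F/\bar N)N$, and let $\hat\gamma(x,a)$ be the derivative $\partial G_{\hat Z}/\partial Q(x,a)$ at $Q=\hat P$. For $x\in\hat K$, let $\hat s(x)$ be the standard deviation of $\hat\gamma(x,\cdot)$ under $\hat P(x,\cdot)$. Set

$$\hat w(x)=\hat s(x)+\ell^{-2},\qquad \hat W=\sum_{x\in\hat K}\hat w(x).$$

A fraction $\varepsilon$ of the budget is reserved for cycles. It is either a fixed number in $(0,1)$ or is given by

$$\varepsilon=\frac1{2+|\log\hat q|},\qquad \hat q=|1-G_1(\hat P)|+\frac1\ell. \tag{5}$$

**Main stage.** Make $n_x=\lfloor(1-\varepsilon)n\hat w(x)/\hat W\rfloor$ calls at each $x\in\hat K$, and let $\tilde P(x,\cdot)$ be the empirical law of the answers. At the same time, simulate $M=\lfloor\varepsilon n/(2\bar L)\rfloor$ fresh cycles $\omega_1,\dots,\omega_M$. Abandon any that is unfinished after $T$ transitions. The estimator is

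$$\hat k_n=\frac{\hat\mu_F}{\hat\mu_N},\qquad \hat\mu_H=G_H(\tilde P)+\frac1M\sum_{p=1}^MH(\omega_p)\,I\big(\omega_p\notin\mathcal C,\ L(\omega_p)\le T\big). \tag{6}$$

The procedure stops and returns $0$ if a pilot cycle is unfinished after $T_0$ transitions, if the next round would exceed the budget, or if a required quantity is undefined.

### 3.2 Implementation on Parallel Devices

The set $\mathcal C$ need not be listed. Let $\xi_r$ consist of $X_r$ together with the marks

$$I(0\le r-j<\tau),\qquad I(0\le r-j<\tau,\ X_{r-j}\in A),\qquad 0\le j<t.$$

Then $(\xi_r)$ is a time-homogeneous Markov chain, and $L$ is the first time at which all marks vanish. Both $F$ and $N$ have the additive form

$$H=\sum_{r<L}\chi(\xi_r,\xi_{r+1}) \tag{7}$$

for a suitable function $\chi$. For fixed $t$, forward and backward recursions therefore give the polynomials and their gradients in $O(\ell|\mathcal E|)$ operations. Here $|\mathcal E|\le\ell\bar L$.

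**Algorithm 1** (Parallel computation of $\hat k_n$)

1. On the device, simulate the pilot cycles in parallel.
2. On the host, compute $\mathcal E$, $\varepsilon$, $M$ and the numbers $n_x$.
3. On the device, make all the single calls in one round and count the answers on $\mathcal E$. Run the $M$ fresh cycles in parallel, checking each transition against $\mathcal E$.
4. On the host, evaluate (6).

The algorithm has deadline $T_0+T$. With $n_{\rm thr}$ synchronous threads, its calls take at most $n/n_{\rm thr}+T_0+T$ steps. About a fraction $1-\varepsilon$ of the budget goes to identical one-step tasks, which suits a GPU.

### 3.3 Asymptotic Behavior and Optimality

We begin with two propositions on a single cycle. Let $F^*$ be $F$ with $|g|$ in place of $g$, and let $Z_0^*=\sum_{i<\tau}|u_0(X_i)|$. These variables and $L$ are integrable and have the form (7).

**Proposition 1** (Visits to a Finite Set) For each finite $K\subset S$ there is $\beta>1$ with the following property. If $H$ has the form (7), $p\ge1$ and $\mathbb E|H|^p<\infty$, then $\mathbb E[(1+|H|^p)\beta^{B_K}]<\infty$.

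*Proof of Proposition 1.* We may assume $z\in K$. The chain watched on $K$ is finite and irreducible, so $B_K$ has a geometric tail. Choose $\beta>1$ with $\mathbb E\beta^{2B_K}<\infty$.

Cut the cycle at the times $r<L$ with $X_r\in K$. Call the list of values $\xi_r$ at these times the skeleton. Given the skeleton, the $B_K$ pieces are independent. The law of a piece depends only on its initial entry and on the next entry, or on the fact that it is the last piece. Thus only finitely many laws occur.

Each of these laws occurs in some skeleton of positive probability. Given that skeleton, $H$ is a finite sum of independent variables and has a finite $p$th moment. By Fubini's theorem, so does each summand. Minkowski's inequality now gives $\mathbb E[|H|^p\mid\text{skeleton}]\le CB_K^p$, and the claim follows. □

A *score* is a bounded function $\phi$ on $S\times S$ that vanishes outside finitely many rows and satisfies $\sum_aP(x,a)\phi(x,a)=0$ for all $x$. Write

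$$\langle\gamma,\phi\rangle_x=\sum_aP(x,a)\gamma(x,a)\phi(x,a),\qquad \|\phi\|_x^2=\langle\phi,\phi\rangle_x,\qquad U_\phi=\sum_{r<L}\phi(X_r,X_{r+1}).$$

A function of one variable in such a bracket is evaluated at $a$. The variable $U_\phi$ is the usual likelihood ratio score (Glynn 1990).

For square-integrable $H$, put $\gamma_H(x,a)=\mathbb E[HB_{xa}]/P(x,a)$ when $P(x,a)>0$. This function is integrable under $P(x,\cdot)$, because $\mathbb E[|H|B_x]<\infty$. Let $s_H(x)$ be its standard deviation under that law.

**Proposition 2** (Row Sensitivities) Suppose Assumption 1 holds.

(a) Every square-integrable $H$ satisfies

$$\sum_x\frac{s_H(x)^2}{b(x)}\le\mathbb EH^2,\qquad \sum_xs_H(x)\le(\mathbb EL\cdot\mathbb EH^2)^{1/2}. \tag{8}$$

(b) Every score $\phi$ satisfies

$$\mathbb E[ZU_\phi]=\mathbb EN\sum_x\langle\psi,\phi\rangle_x,\qquad \mathbb E[Z_0U_\phi]=\sum_x\nu(x)\langle h,\phi\rangle_x. \tag{9}$$

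In particular, $s_Z(x)=s(x)\,\mathbb EN$ and $\Gamma<\infty$.

*Proof of Proposition 2.* (a) The summands of $U_\phi$ are martingale differences, so $\mathbb EU_\phi^2=\sum_xb(x)\|\phi\|_x^2$. Also $\mathbb E[HU_\phi]=\sum_x\langle\gamma_H,\phi\rangle_x$. By duality, $s_H(x)$ is the supremum of $\langle\gamma_H,\phi\rangle_x$ over scores with $\|\phi\|_x\le1$. The Cauchy–Schwarz inequality therefore gives, for every finitely supported $w\ge0$,

$$\sum_xw(x)s_H(x)\le\Big(\mathbb EH^2\sum_xb(x)w(x)^2\Big)^{1/2}.$$

Take $w=I_K$, then $w=I_Ks_H/b$, and let the finite set $K$ increase to $S$.

(b) Let $(\mathcal F_i)$ be the natural filtration. Put

$$\zeta_i=I(i<\tau,\ X_i\in A)\,(g(X_{i+t})-k),\qquad \phi_r=I(r<L)\,\phi(X_r,X_{r+1}).$$

Then $Z=\sum_i\zeta_i$ and $Z_0=\sum_i\mathbb E[\zeta_i\mid\mathcal F_i]$. Proposition 1, applied to $F^*$, $N$ and $Z_0^*$, makes the sums below absolutely convergent. We split $\sum_{i,r}\mathbb E[\zeta_i\phi_r]$ into three parts.

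- The terms with $r\ge i+t$ vanish, since $\mathbb E[\phi_r\mid\mathcal F_r]=0$.
- For $0\le j<t$, the terms with $r=i+j$ sum to $\mathbb EN\sum_x\pi_j(x)\langle u_{j+1},\phi\rangle_x$, by the Markov property.
- In the terms with $r<i$, we may replace $\zeta_i$ by $\mathbb E[\zeta_i\mid\mathcal F_i]$. They sum to $\mathbb E[Z_0U_\phi]$, because the terms of that expectation with $r\ge i$ vanish.

The Markov property at time $r+1$ and $h(z)=0$ give

$$\mathbb E[Z_0U_\phi]=\mathbb E\sum_{r<\tau}\phi(X_r,X_{r+1})h(X_{r+1})=\sum_x\nu(x)\langle h,\phi\rangle_x.$$

Since $\nu(x)=\mathbb EN\,\pi(x)/\pi(A)$, this proves (9). Taking scores supported on a single row gives $s_Z=s\,\mathbb EN$. Then (8) gives $\Gamma<\infty$. □

We can now prove the central limit theorem. A normal law with variance zero is understood as a point mass.

**Theorem 1** (Central Limit Theorem) Suppose Assumption 1, (3) and (4) hold.

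(a) For fixed $\varepsilon\in(0,1)$, the estimator (6) satisfies

$$\sqrt n(\hat k_n-k)\Rightarrow\mathcal N\big(0,\Gamma^2/(1-\varepsilon)\big).$$

(b) If $\mathbb ER^{2+\delta}<\infty$ for some $\delta>0$, which need not be known, then the choice (5) gives

$$\sqrt n(\hat k_n-k)\Rightarrow\mathcal N(0,\Gamma^2).$$

In both cases $\hat W/\bar N\to\Gamma$.

*Proof of Theorem 1.* By (4), w.h.p. no pilot cycle is cut off, so we analyze an uncut pilot. We ignore the budget constraint until the last step. Primes denote conditioning on the pilot, and $\omega$ denotes an independent cycle. Put $W=\Gamma\,\mathbb EN$.

*Step 1: the pilot.* The variable $B_{xa}-B_xP(x,a)$ is a sum of martingale differences. It has mean zero and variance at most $b(x)P(x,a)$. These bounds sum to $\mathbb EL$, so

$$\sup_{x,a}|\bar B_{xa}-\bar B_xP(x,a)|=O_p(M_0^{-1/2}).$$

On $\mathcal E$ we have $\bar B_{xa}\ge1/\ell$ and $\hat P\ge1/(\ell\bar L)$. With (3), this gives

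$$\delta_0:=\max_{\mathcal E}|\hat P/P-1|=o_p(\ell^{-8}),\qquad \max_{\mathcal E}1/P=O_p(\ell),\qquad |\hat K|\le|\mathcal E|=O_p(\ell). \tag{10}$$

By the law of large numbers, each fixed cycle of positive probability lies in $\mathcal C$ w.h.p. Dominated convergence yields

$$\mathbb E'[1+R^2;\ \omega\notin\mathcal C]\to0. \tag{11}$$

Let $\gamma$ be the gradient of $G_Z$ at $P$. It vanishes off $\mathcal E$ and equals $\gamma_{ZI_{\mathcal C}}$. Write $s_n=s_{ZI_{\mathcal C}}$, which vanishes off $\hat K$. Since $H\mapsto s_H(x)$ is a seminorm, (8) and (11) give $\sum_x|s_n(x)-s_Z(x)|\to0$. Hence $\sum_xs_n(x)\to W$.

*Step 2: the allocation.* For $H=Z$ and $H=N$, uniformly over $(x,a)\in\mathcal E$,

$$\sum_{\omega\in\mathcal C}|H(\omega)|\,B_{xa}(\omega)\frac{\mathbb P(\omega)}{P(x,a)}\le\frac{\ell\,\mathbb E|H|}{P(x,a)}=O_p(\ell^2).$$

Replacing $P$ by $\hat P$ changes any monomial of degree at most $\ell$ in the edges of $\mathcal E$ by a relative amount at most $(1+\delta_0)^\ell-1=o_p(\ell^{-7})$. Also $\bar F/\bar N-k=O_p(M_0^{-1/2})=o_p(\ell^{-9})$. Therefore

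$$\max|\gamma|=O_p(\ell^2),\qquad \max|\hat\gamma-\gamma|=o_p(\ell^{-5}).$$

The function $\hat\gamma$ vanishes off $\mathcal E$. Its variances under $\hat P(x,\cdot)$ and $P(x,\cdot)$ thus differ by at most $3\delta_0\max\hat\gamma^2=o_p(\ell^{-4})$. It follows that $\max_{\hat K}|\hat s-s_n|=o_p(\ell^{-2})$. So w.h.p., throughout $\hat K$,

$$s_n\le\hat w\le s_n+2\ell^{-2},\qquad s_n-2\ell^{-2}\le s_n^2/\hat w\le s_n.$$

Because $|\hat K|\ell^{-2}\to0$, both $\hat W$ and $\sum_{\hat K}s_n^2/\hat w$ converge to $W$. In particular, $\hat W/\bar N\to\Gamma$.

Let $q=\mathbb P'(\omega\notin\mathcal C)=1-G_1(P)$. The bound on monomials shows that $\hat q\to0$ and that $q\le\hat q$ w.h.p. In case (b), it follows that $\varepsilon\to0$ and that $\varepsilon\ge1/(2+\log\ell)$ w.h.p. Hölder's inequality also gives $\mathbb E'[R^2;\omega\notin\mathcal C]\le Cq^{\delta/(2+\delta)}$ in that case. Using (11) for case (a), we obtain in both cases

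$$\mathbb E'[R^2;\ \omega\notin\mathcal C]=o_p(\varepsilon). \tag{12}$$

Let $\varepsilon_\infty$ be $\varepsilon$ in case (a) and $0$ in case (b). Since $\hat w\ge\ell^{-2}$, we have $\max_{\hat K}1/n_x=O_p(\ell^2/n)$. Rounding is therefore negligible, and

$$n\sum_{x\in\hat K}\frac{s_n(x)^2}{n_x}\to\frac{W^2}{1-\varepsilon_\infty}. \tag{13}$$

*Step 3: the polynomial.* Let $\delta_1=\max_{\mathcal E}|\tilde P/P-1|$. By (10),

$$\mathbb E'\delta_1^2\le\sum_{(x,a)\in\mathcal E}\frac1{n_xP(x,a)}=O_p(\ell^4/n).$$

Suppose $\ell\delta_1\le1$, which holds w.h.p. A product of at most $\ell$ factors $1+e_r$ with $|e_r|\le\delta_1$ then differs from $1+\sum_re_r$ by at most $(\ell\delta_1)^2$. Apply this to each cycle in $\mathcal C$ and use $\mathbb E|Z|<\infty$. We get

$$G_Z(\tilde P)-G_Z(P)=\sum_{(x,a)\in\mathcal E}\gamma(x,a)\big(\tilde P(x,a)-P(x,a)\big)+O_p(\ell^6/n).$$

The remainder is $o_p(n^{-1/2})$ by (3). Given the pilot, $\sqrt n$ times the linear term is a sum of independent centered variables, one for each single call. They are uniformly $O_p(\ell^4/\sqrt n)=o_p(1)$, and their total variance is the left side of (13). Lindeberg's theorem, applied conditionally, gives

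$$\sqrt n\big(G_Z(\tilde P)-G_Z(P)\big)\Rightarrow\mathcal N\big(0,W^2/(1-\varepsilon_\infty)\big). \tag{14}$$

Also, $\ell\delta_1\to0$ and (11) give $G_N(\tilde P)\to\mathbb EN$.

*Step 4: the fresh cycles.* Since $\mathbb EZ=0$, we have $G_Z(P)=-\mathbb E'[Z;\omega\notin\mathcal C]$. Add $G_Z(P)$ to the cycle average in $\hat\mu_Z$. The result has conditional mean at most $\mathbb E[|Z|;L>T]=o(n^{-1/2})$ in absolute value. By (12), its conditional variance is at most

$$\mathbb E'[Z^2;\omega\notin\mathcal C]/M=o_p(1/n).$$

Thus $\sqrt n\,\hat\mu_Z$ has the limit in (14). The cycle average in $\hat\mu_N$ is nonnegative with conditional mean tending to zero, so $\hat\mu_N\to\mathbb EN$. The stated limits follow from $\hat k_n-k=\hat\mu_Z/\hat\mu_N$.

Finally, the pilot uses $O_p(\sqrt n)=o_p(\varepsilon n)$ calls. By the law of large numbers, the fresh cycles use at most $(1/2+o_p(1))\varepsilon n$. There are at most $(1-\varepsilon)n$ single calls, so w.h.p. the budget constraint is never invoked. □

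**Remark 1** When $\Gamma>0$, Theorem 1 gives asymptotically valid confidence intervals with standard error $\hat W/(\bar N\sqrt{(1-\varepsilon)n})$.

We next compare with TGZ at equal work. One of their replications takes $c_m=\mathbb EL+(m-1)t\,\mathbb EN$ calls on average. Put $Z^{(m)}=F^{(m)}-kN$. With $\lfloor n/c_m\rfloor$ replications, the delta method shows that their error, multiplied by $\sqrt n$, has asymptotic variance

$$V_m=c_m\,\mathbb E(Z^{(m)})^2/(\mathbb EN)^2.$$

**Proposition 3** (Comparison) Suppose $F^{(m)}$ and $N$ have finite second moments for some $m\ge1$. Then Assumption 1 holds and $V_m\ge\Gamma^2$.

*Proof of Proposition 3.* Let $v=\sum_{x\in A}\nu(x)\operatorname{Var}_xg(X_t)$. Conditioning on the main cycle gives

$$H_m:=\mathbb E[Z^{(m)}\mid\omega]=\frac1mZ+\Big(1-\frac1m\Big)Z_0. \tag{15}$$

For $m=1$ the first claim is immediate. For $m\ge2$ we have $\mathbb E\operatorname{Var}(Z^{(m)}\mid\omega)=(m-1)v/m^2$, so $v<\infty$. In the sum $Z-Z_0=\sum_i(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_i])$, distinct terms whose indices agree modulo $t$ are orthogonal. Hence $\mathbb E(Z-Z_0)^2\le tv$. It follows that $Z=H_m+(1-1/m)(Z-Z_0)$ is square integrable, and so is $R$.

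Now take a score with $\|\phi\|_x\le1$ for all $x$. Let $U'$ be the sum of $\phi$ over all sub-path transitions. Orthogonality of martingale differences gives $\mathbb E(U_\phi+U')^2\le c_m$. The sub-paths are independent given $\omega$, so by (9),

$$\mathbb E[Z^{(m)}U']=\frac{m-1}m\,\mathbb EN\sum_{j<t}\sum_x\pi_j(x)\langle u_{j+1},\phi\rangle_x=\Big(1-\frac1m\Big)\mathbb E[(Z-Z_0)U_\phi].$$

Adding $\mathbb E[Z^{(m)}U_\phi]=\mathbb E[H_mU_\phi]$ gives $\mathbb E[Z^{(m)}(U_\phi+U')]=\mathbb E[ZU_\phi]$. By (9) and Cauchy–Schwarz, $\sum_x\langle\psi,\phi\rangle_x\le\sqrt{V_m}$. The supremum of the left side over such scores is $\Gamma$. □

A lower bound for all procedures must allow exceptional chains, since a procedure can simply return the correct value for one particular $P$. We use the almost-everywhere formulation of Bahadur (1964), together with his translation argument.

**Theorem 2** (Variance Lower Bound) Let $P$ satisfy Assumption 1 with $\Gamma(P)>0$, and let $0<\eta<1$. There are a score $\phi$ and $\theta_0>0$ such that the matrices

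$$P_\theta(x,a)=P(x,a)(1+\theta\phi(x,a)),\qquad |\theta|<\theta_0,$$

have the following properties.

(a) They are irreducible and positive recurrent, and satisfy Assumption 1. Each moment of $R$ or $\tau$ of order $p\ge1$ that is finite under $P$ is finite under $P_\theta$.

(b) Suppose that, for some procedure, $\sqrt n(\hat k_n-k(P_\theta))$ converges in law under every $P_\theta$. Then for Lebesgue-almost every $\theta$, the limit has variance at least $(1-\eta)\Gamma(P_\theta)^2$.

*Proof of Theorem 2.* Choose a score with $\|\phi\|_x\le1$ for all $x$ and $\sum_x\langle\psi,\phi\rangle_x>\sqrt{1-\eta}\,\Gamma(P)$. Let $K$ be its finite set of nonzero rows.

For small $\theta$, the matrix $P_\theta$ has the same support as $P$ and agrees with it outside $K$. It is therefore irreducible and visits $K$ infinitely often, so it is recurrent. Its cycle law has density

$$\Lambda_\theta=\prod_{r<L}(1+\theta\phi(X_r,X_{r+1})).$$

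For small $\theta_0$, both $\Lambda_\theta$ and $|\partial_\theta\Lambda_\theta|$ are at most $C\beta^{B_K}$. Proposition 1 now proves (a). It also shows that $k(\theta):=k(P_\theta)=\mathbb E[F\Lambda_\theta]/\mathbb E[N\Lambda_\theta]$ is continuously differentiable. By (9),

$$k'(0)=\mathbb E[ZU_\phi]/\mathbb EN=\sum_x\langle\psi,\phi\rangle_x.$$

Next, $\Gamma(P_\theta)$ is continuous. To see this, write $\Gamma(P_\theta)\,\mathbb E[N\Lambda_\theta]=\sum_xs_H(x)$, with $H=F-k(\theta)N$ and $s_H$ computed under $P_\theta$. Replacing $H$ by $HI_{\mathcal D}$, for a finite set $\mathcal D$ of cycles, gives a continuous function of $\theta$. By (8), the replacement changes the sum by at most $C(\mathbb E[R^2\beta^{B_K};\omega\notin\mathcal D])^{1/2}$. This bound is uniform in $\theta$ and tends to zero as $\mathcal D$ grows.

Put $J(\theta)=1/(1-|\theta|\sup|\phi|)$. After decreasing $\theta_0$, we have

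$$k'(\theta)^2/J(\theta)\ge(1-\eta)\Gamma(P_\theta)^2. \tag{16}$$

The Fisher information of a call at $x$ is $\sum_aP(x,a)\phi(x,a)^2/(1+\theta\phi(x,a))$, which is at most $J(\theta)$ for every $x$. Fix $d>0$ and put $\theta_n=\theta+d/\sqrt n$. By Taylor's formula and the chain rule for relative entropy, the laws of the procedure's whole record satisfy

$$\mathrm{KL}(\theta\,\|\,\theta_n)\le d^2J(\theta)/2+o(1). \tag{17}$$

Let $\mathcal L_{n,\theta}$ be the law of $\sqrt n(\hat k_n-k(\theta))$ under $P_\theta$, and let $\mathcal L_\theta$ be its limit. For bounded continuous $\varphi$, the functions $a_n(\theta)=\int\varphi\,d\mathcal L_{n,\theta}$ converge boundedly, hence in $L^1(d\theta)$. Extend them by zero outside the interval. Translation is continuous in $L^1$, so $a_n(\cdot+d/\sqrt n)$ has the same $L^1$ limit.

Apply this to a countable convergence-determining family of functions $\varphi$ and to $d=1,1/2,1/3,\dots$. Along a diagonal subsequence, for almost every $\theta$, we obtain $\mathcal L_{n,\theta_n}\Rightarrow\mathcal L_\theta$ for all these $d$.

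Fix such a $\theta$. Let $\Delta\sim\mathcal L_\theta$, whose variance we may assume finite. Along the subsequence, $\Delta_n=\sqrt n(\hat k_n-k(\theta))$ converges to $\Delta$ under $P_\theta$ and to $\Delta+dk'(\theta)$ under $P_{\theta_n}$.

Let $\chi(v)=\lambda r\tanh(v/r)$, with $\lambda\in\mathbb R$ and $r>0$. Apply the entropy inequality $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_{\mathbb P}Y-\log\mathbb E_{\mathbb Q}e^Y$ to $Y=-d\chi(\Delta_n)$. With (17), this gives

$$\frac{d^2J(\theta)}2\ge-d\,\mathbb E\chi(\Delta)-\log\mathbb Ee^{-d\chi(\Delta+dk'(\theta))}=d^2\Big[k'(\theta)\mathbb E\chi'(\Delta)-\tfrac12\operatorname{Var}\chi(\Delta)\Big]+o(d^2)$$

as $d\to0$. Since $\chi$ is $|\lambda|$-Lipschitz, $\operatorname{Var}\chi(\Delta)\le\lambda^2\operatorname{Var}\Delta$. Let $d\to0$ and then $r\to\infty$. We find $2\lambda k'(\theta)-\lambda^2\operatorname{Var}\Delta\le J(\theta)$ for every $\lambda$. Hence $\operatorname{Var}\Delta\ge k'(\theta)^2/J(\theta)$, and (16) proves (b). □

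We turn to parallel time. The converse below adapts the pointer-chasing idea from round complexity (Nisan and Wigderson 1993).

**Theorem 3** (Sharp Deadlines) Let $g$ be bounded and let $D_n$ be positive integers. Fix $\alpha\ge2$ and $\kappa>0$.

(a) Take $M_0=\lceil\log n\rceil$, $\ell=\lceil M_0^{1/20}\rceil$, $T_0=\lceil\sqrt{D_n}\rceil$ and $T=D_n-T_0$. Suppose that either

$$\mathbb E\tau^\alpha<\infty\ \text{ and }\ \liminf\frac{D_n}{n^{1/(2\alpha-2)}}>0,\qquad\text{or}\qquad \mathbb Ee^{\kappa\tau}<\infty\ \text{ and }\ \liminf\frac{D_n}{\log n}>\frac1{2\kappa}.$$

Then the estimator (6) has deadline $D_n$ for all large $n$, and the conclusion of Theorem 1(a) holds. The conclusion of Theorem 1(b) holds in the first case if $\alpha>2$, and always in the second case.

(b) Take $S=\{0,1,2,\dots\}$, $z=0$, $f(x)=g(x)=I(x\ne0)$ and $y=t=1$. Consider any procedure with deadline $D_n$. If $\liminf D_n/n^{1/(2\alpha-2)}=0$, there is a chain with $\mathbb E\tau^\alpha<\infty$ for which $\sqrt n(\hat k_n-k)$ is not tight. If $\liminf D_n/\log n<1/(2\kappa)$, there is such a chain with $\mathbb Ee^{\kappa\tau}<\infty$.

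*Proof of Theorem 3.* (a) We have $R\le CL$ and $T\sim D_n$. In the first case,

$$\mathbb E[L;L>T]\le T^{1-\alpha}\,\mathbb E[L^\alpha;L>T]=o(n^{-1/2}).$$

In the second case, $\mathbb E[L;L>T]=O(Te^{-\kappa T})=o(n^{-1/2})$. In both cases, Markov's inequality gives $M_0\mathbb P(L>T_0)\to0$. Thus (3) and (4) hold, and Theorem 1 applies.

(b) In the first case put $\Phi(r)=r^\alpha$ and $d_n=D_n$. In the second put $\Phi(r)=e^{\kappa r}$ and $d_n=1$. In either case $\sqrt n\,d_n/\Phi(D_n+d_n+2)$ is unbounded. We can therefore choose $n_1<n_2<\cdots$ such that

$$p_j=\frac{2^{-j-1}}{\Phi(D_{n_j}+d_{n_j}+2)}\qquad\text{satisfies}\qquad \sqrt{n_j}\,p_jd_{n_j}\to\infty.$$

We construct a random chain. Divide $\{2,3,\dots\}$ into finite blocks indexed by $j$. When describing block $j$, abbreviate $n=n_j$, $D=D_{n_j}$ and $d=d_{n_j}$. The block has two parts.

- A fixed line of $d$ states, traversed deterministically and leading to $0$.
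- A set $S_j$ of $7nD$ states, with a distinguished state $v_1$.

Choose distinct $v_2,\dots,v_{D+1}$ uniformly from $S_j\setminus\{v_1\}$, and choose a fair bit. All choices are independent across blocks. For $i\le D$, state $v_i$ moves to $v_{i+1}$. State $v_{D+1}$ moves to $0$ or to the start of the line, according to the bit. Every other state of $S_j$ moves to $0$.

Row $0$ puts mass $p_j$ on $v_1$ and spreads a further $p_j$ uniformly over block $j$. Its remaining mass, which is positive, goes to state $1$, and state $1$ moves to $0$. This row does not depend on the random choices.

Every resulting chain is irreducible. A cycle through block $j$ has $\tau\le D+d+2$, so $\mathbb E\Phi(\tau)\le\Phi(2)+1$. In particular, $\mathbb E\tau$ is bounded uniformly over these chains. Since $N=\tau-1$ and $F=\tau-2$, we have $k=1-1/(\mathbb E\tau-1)$. Flipping bit $j$ changes $\mathbb E\tau$ by at least $p_jd$. It therefore changes $k$ by at least $2cp_jd$, for a fixed $c>0$.

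Run the procedure with budget $n_j$ against a modified simulator. In round $r$, this simulator answers correctly at $v_1,\dots,v_r$ and returns $0$ elsewhere in $S_j$. It answers correctly outside $S_j$. As $r\le D$, this run does not depend on bit $j$. Averaged over the random chain, its error is thus at least $cp_jd$ with probability at least $1/2$.

Couple the modified and true runs by using the same random numbers. They coincide unless, in some round $r$, the modified run calls a state $v_i$ with $i>r$. Its calls in round $r$ depend on the hidden path only through $v_1,\dots,v_r$. Given these, each later $v_i$ is uniform on at least $7nD-D$ states. So the runs differ with probability at most $nD/(7nD-D)\le1/6$.

Let $e_j(P)$ be the probability under $P$ that $|\hat k_{n_j}-k(P)|\ge cp_jd_{n_j}$. We have shown that its average over the random chain is at least $1/3$, for every $j$. By the reverse Fatou lemma, some $P$ has $\limsup_je_j(P)\ge1/3$. For this $P$, the sequence $\sqrt n(\hat k_n-k)$ is not tight. □

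**Remark 2** For fixed $m$, the TGZ estimator waits for the longest of order $n$ cycles. If $\mathbb P(\tau>r)\sim r^{-\alpha}/\log^2r$, this takes $n^{1/\alpha-o(1)}$ rounds. For $\alpha=4$, Theorem 3 lowers the exponent from $1/4$ to $1/6$. If $\mathbb P(\tau>r)\sim e^{-\kappa r}/r^2$, the wait is asymptotic to $(\log n)/\kappa$, which is twice the threshold of Theorem 3.

## 4 A QUEUEING EXAMPLE

We compare the estimators analytically on the model of TGZ's Section 4. The embedded M/M/1 queue moves from $x$ to $x+1$ with probability $p\in(0,1/2)$, and otherwise to $\max(x-1,0)$. With $\rho=p/(1-p)$, its stationary law is $\pi(x)=(1-\rho)\rho^x$.

Take $f(x)=g(x)=\lfloor x/10\rfloor$, $t=5$ and an integer $y\ge1$. The set $A=\{10y,\dots,10y+9\}$ is finite, and $R\le(y+2)N$. So $R$ has all moments, and Theorem 1(b) applies.

**Proposition 4** (Exponential Gain) The constant $\Gamma$ is positive and does not depend on $y\ge1$ or on $z$. There is $c>0$, depending only on $\rho$, such that $V_m\ge c\rho^{-10y}$ for all $m\ge1$, $y\ge1$ and $z$.

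*Proof of Proposition 4.* A path of five steps from $A$ does not reach $0$. Hence $\pi_j(x)$, $u_j(x)$ and $\pi(x)/\pi(A)$ depend only on $x-10y$. The equation $h=u_0+Ph$ and detailed balance give

$$p\,\pi(x)\big(h(x+1)-h(x)\big)=-\sum_{i\le x}\pi(i)u_0(i).$$

The increments of $h$ therefore depend only on $x-10y$, and vanish unless $10y\le x\le10y+8$. By (2), $s(x)$ depends only on $x-10y$ and vanishes for $x<10y-4$. Thus $\Gamma$ does not depend on $y$ or $z$.

For $0\le\lambda\le1$, let $s^\lambda(x)$ be the standard deviation under $P(x,\cdot)$ of

$$\frac{\pi(x)}{\pi(A)}h+\lambda\sum_{j<5}\pi_j(x)u_{j+1}.$$

Consider first $x=10y-1$. The function $h$ agrees at the two neighbors of $x$. By monotonicity of the queue, $u_{j+1}(x+1)\ge u_{j+1}(x-1)$ whenever $\pi_j(x)>0$. For $j=4$ we have $\pi_4(x)>0$, and the difference equals one. So $s^\lambda(10y-1)>0$ for $\lambda>0$. In particular, $\Gamma>0$.

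Next, $u_0$ is nondecreasing and nonconstant on $A$, with mean zero under $\pi_0$. Hence $u_0(10y)<0$, and $h(10y+1)-h(10y-1)=-u_0(10y)/p>0$. So $s^0(10y)>0$. By continuity,

$$c_0=\min_{0\le\lambda\le1}\big[s^\lambda(10y-1)^2+s^\lambda(10y)^2\big]>0,$$

and $c_0$ depends only on $\rho$.

By (9) and (15), $s_{H_m}=s^{1/m}\,\mathbb EN$. Using (8), $c_m\ge\mathbb E\tau$ and $b\le5\pi\,\mathbb E\tau$, we conclude that

$$V_m\ge\frac{\mathbb E\tau\cdot\mathbb EH_m^2}{(\mathbb EN)^2}\ge\sum_x\frac{s^{1/m}(x)^2}{5\pi(x)}\ge\frac{c_0}{5(1-\rho)\rho^{10y-1}}.\qquad\square$$

No choice of $m$ or $z$ thus removes the cost of a rare observation from the TGZ variance, while $\Gamma^2$ is unaffected by it. The comparison is for fixed $y$ as $n\to\infty$. The pilot must still find $A$, so the budget needed to approach the limit grows with $y$.

## 5 CONCLUSION AND FUTURE WORK

For prediction from sampled transitions of a countable chain, $\Gamma^2$ is the best asymptotic variance in the sense of Theorem 2. A parallel estimator approaches it under the hypothesis of TGZ and attains it with $2+\delta$ moments. For bounded performance functions, the same estimator meets the shortest worst-case deadline on the moment classes of Theorem 3.

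The results are asymptotic. The exponents in (3) have not been optimized, and we report no GPU timings. Useful next steps are finite-budget bounds and a pilot that finds rare observations quickly. Continuous state spaces would need a different construction, since ours relies on revisiting individual states.

## REFERENCES

Armstrong, T. B. 2022. "Asymptotic Efficiency Bounds for a Class of Experimental Designs". arXiv:2205.02726.

Bahadur, R. R. 1964. "On Fisher's Bound for Asymptotic Variances". *Annals of Mathematical Statistics* 35(4):1545–1552.

Bouzebda, S., and S. Trevezas. 2026. "Transition Counts, Stationary Responses and the Bootstrap for Countable Markov Chains". arXiv:2612.42987.

Calvin, J. M., P. W. Glynn, and M. K. Nakayama. 2006. "The Semi-Regenerative Method of Simulation Output Analysis". *ACM Transactions on Modeling and Computer Simulation* 16(3):280–315.

Étoré, P., and B. Jourdain. 2010. "Adaptive Optimal Allocation in Stratified Sampling Methods". *Methodology and Computing in Applied Probability* 12(3):335–360.

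Fan, L., and P. W. Glynn. 2026. "Statistical Inference for Markov Chains with Known Structure". arXiv:2612.43484.

Glynn, P. W. 1990. "Likelihood Ratio Gradient Estimation for Stochastic Systems". *Communications of the ACM* 33(10):75–84.

Glynn, P. W., and P. Heidelberger. 1991. "Analysis of Parallel Replicated Simulations under a Completion Time Constraint". *ACM Transactions on Modeling and Computer Simulation* 1(1):3–23.

Glynn, P. W., R. Johari, and M. Rasouli. 2020. "Adaptive Experimental Design with Temporal Interference: A Maximum Likelihood Approach". arXiv:2006.05591.

Lee, C. E., A. Ozdaglar, and D. Shah. 2013. "Approximating the Stationary Probability of a Single State in a Markov Chain". arXiv:1312.1986.

Lim, E., and P. W. Glynn. 2023. "Simulation-Based Prediction". *Operations Research* 71(1):47–60.

Nisan, N., and A. Wigderson. 1993. "Rounds in Communication Complexity Revisited". *SIAM Journal on Computing* 22(1):211–219.

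Reijsbergen, D., P.-T. de Boer, W. Scheinhardt, and S. Juneja. 2018. "Path-ZVA: General, Efficient and Automated Importance Sampling for Highly Reliable Markovian Systems". arXiv:1806.11255.

Tang, Y., P. W. Glynn, and Z. Zheng. 2025. "Parallel Simulation-Based Prediction in Discrete-Time Discrete-State-Space Markov Chains with GPU Implementation". In *Proceedings of the 2025 Winter Simulation Conference*.

Wang, G., J. Blanchet, and P. W. Glynn. 2024. "When Are Unbiased Monte Carlo Estimators More Preferable than Biased Ones?". arXiv:2404.01431.

Webber, R. J., D. Aristoff, and G. Simpson. 2020. "A Splitting Method to Reduce MCMC Variance". arXiv:2011.13899.
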